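# LOWER BOUNDS FOR ONLINE SEARCH POLICIES IN DUAL MINIMUM COST FLOW ALGORITHMS

Claude

*Autonomous unpublished manuscript*

A dual algorithm for the minimum cost flow problem repeatedly raises the potentials of a set of nodes, at most until some reduced cost reaches zero. We ask how far a better choice of sets can reduce the number of iterations. We allow randomization, memory and unlimited computation, but require the algorithm to be *online*: it learns the cost of an arc only when the reduced cost of that arc first vanishes. On suitable $n$-node networks without parallel arcs, every online algorithm that never raises the sink needs $\Omega(n^3)$ expected iterations. This includes every online policy for choosing good improving sets in the sense of Hassin. With arbitrary improving sets, $\Omega(n^2\log n)$ expected iterations are needed. If steps may be shortened, then on a feasible problem with $m$ arcs, $m+n-1$ good sets suffice when the costs are known, and $(m+1)(m+n-1)$ suffice online.

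*Key words:* Minimum Cost Network Flow, Dual Algorithms, Improving Sets, Lower Bounds.

Consider a directed network $(N,A)$ with $n$ nodes and $m$ arcs, where $A\subseteq N\times N$, and the problem

$$\text{(P)}\qquad \min\Big\{\sum_{(i,j)\in A}c_{ij}x_{ij}:\ x\text{ is a circulation},\ d\le x\le k\Big\}.$$

Upper bounds may be infinite. The dual problem assigns a potential $U_i$ to each node:

$$\text{(D)}\qquad \max\ g(U)=\sum_{(i,j)\in A}\big(d_{ij}V_{ij}^++k_{ij}V_{ij}^-\big),\qquad V_{ij}=c_{ij}-U_i+U_j .$$

Here $V^+=\max(0,V)$, $V^-=\min(0,V)$ and $\infty\cdot0=0$.

Hassin [7] showed that the classical dual methods are instances of one scheme, and differ in how they search for a set of potentials to raise. His tree-search algorithm takes the best set. For integral bounds it needs at most $nI_0$ iterations, where $I_0$ is the initial slope of the objective. He also proposed stopping the search at any *good* set, and left the length of the resulting sequences unbounded. This raises the question of what the most favourable search policy can achieve.

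Individual policies have been studied extensively. The tree-search algorithm is exponential on Zadeh's networks [15], and maximizing the slope per node is not polynomial [8]. Maximum mean cuts [5, 12] and certain dual simplex rules [11] are strongly polynomial. Tree search has been extended to L-concave functions [6], and good sets correspond to the sets in excess demand of ascending auctions [1, 2, 10]. Lower bounds for whole classes of rules are known in other settings, notably for deterministic algorithms on abstract cubes [13] and for ranking-based pivot rules [4]. For Hassin's scheme, the only bound known to us that holds for all policies is of order $m$, and comes from counting arcs whose reduced cost has to change sign.

We prove bounds that are superlinear in $m$. Online policies that choose good sets need $\Omega(n^3)=\Omega(m^{3/2})$ iterations, a factor $\Omega(n)$ more than suffices with known costs and shortened steps. On sparse networks they must also change the chosen set $\Omega(m^{3/2})$ times. Online policies with arbitrary improving sets need $\Omega(m\log n)$ iterations. A simple upper bound shows that no lower bound for these classes can exceed $O(m^2)$ on connected networks.

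## 1. Notation and terminology

An arc is *tight* if $V_{ij}=0$. As in [7], its modified bounds $(a_{ij},b_{ij})$ are $(d_{ij},d_{ij})$, $(d_{ij},k_{ij})$ or $(k_{ij},k_{ij})$ according as $V_{ij}$ is positive, zero or negative. For $M\subseteq N$ let

$$I(M)=\sum_{i\notin M,\ j\in M}a_{ij}-\sum_{i\in M,\ j\notin M}b_{ij}.$$

This is the derivative of $g$ in the direction of the indicator vector $\chi_M$. The set $M$ is *improving* if $I(M)>0$. It is *good* if, in addition, $I(S)<I(M)$ for every proper subset $S$ of $M$. The potentials are optimal if and only if no set is improving [7, Theorem 2].

Let $T(M)$ be the least amount by which $M$ must be raised for some nonzero reduced cost to become zero. An *iteration* replaces $U$ by $U+\epsilon\chi_M$, where $0<\epsilon\le T(M)$. In [7] every step is *full*, that is, $\epsilon=T(M)$. Allowing shorter steps only strengthens the lower bounds.

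We measure *time* by the accumulated step length, so that the potentials are continuous, nondecreasing functions of time. No reduced cost changes sign inside an iteration. Hence an arc that is tight at time $\theta>0$, and not at a later time $\theta'$, is tight at the end of an iteration that ends in $[\theta,\theta')$.

Our examples are *standard problems*. Such a problem has a source $s$, a sink $t$, and a return arc $(t,s)$ with $d_{ts}=k_{ts}=F$, a positive integer. Every other arc has lower bound $0$ and an integral or infinite capacity. All costs are positive, and the initial potentials are zero. Thus $I_0=F$, and at time $\theta$ all potentials lie in $[0,\theta]$.

In a standard problem we omit the return arc from sums over arcs. The *gain* is

$$G(U)=g(U)-g(0)=F(U_s-U_t)+\sum k_{ij}V_{ij}^- .$$

A feasible flow $x$ satisfies $F(U_s-U_t)=\sum x_{ij}(c_{ij}-V_{ij})$, and therefore

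$$G(U)+\sum x_{ij}V_{ij}^+\le\sum c_{ij}x_{ij}. \tag{1}$$

By duality, the maximum gain equals the minimum of the right-hand side.

## 2. Classes of algorithms

An arc is *revealed* when it first becomes tight. An *online algorithm* is given the network, the bounds and the initial signs of the reduced costs. It learns the cost of each arc when that arc is revealed. In each iteration it names a set $M$ and a limit on the step, possibly infinite. The step taken is the smaller of this limit and $T(M)$. Every policy that chooses its sets by inspecting the present and past modified bounds, as tree search does, is online.

We shall repeatedly use the following consequence of the definition.

(C) *Run a deterministic online algorithm on two standard problems that differ only in the costs of some arcs. The two runs coincide up to the first moment at which one of these arcs is tight in either problem.*

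In the lower bounds, an algorithm is required to stop at an optimal solution, with probability one, for all positive rational costs on the given network. This is automatic for full steps along improving sets. To treat randomized algorithms, we fix their random choices and average over a finite family of cost vectors, following Yao [14].

An algorithm for a standard problem is *ascending* if it never raises $t$. Its sets need not be improving. The next lemma is a network counterpart of the fact that auctions which raise sets in excess demand do not overshoot [1, 2].

**Lemma 1.** *Suppose that every set $M$ raised in a standard problem is improving and satisfies $I(S)\le I(M)$ for all $S\subseteq M$. Then the algorithm is ascending.*

**Proof.** Use primes for values after an iteration that raises $M$. We claim that

$$I'(X)\le I(X\cup M)+I(X\cap M)-I(M)\qquad (X\subseteq N).$$

An arc with both ends in $M$, or with neither, contributes equally to the two sides. An arc $(i,j)$ leaving $M$ has $a'_{ij}=b_{ij}\le b'_{ij}$, and contributes $b_{ij}(\chi_X(j)-\chi_X(i))$ to the right side. An arc entering $M$ has $a'_{ij}\le b'_{ij}=a_{ij}$, and contributes $a_{ij}(\chi_X(j)-\chi_X(i))$. In both cases the contribution to the left side is no larger. This proves the claim.

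It follows that $I'(X)\le I(X\cup M)$. Initially no set containing $t$ is improving, and by this inequality none ever becomes improving. ∎

The lemma covers every policy that uses good sets, including tree search, its early-stopping variant, minimal improving sets, and maximizers of $I(M)/|M|$. It also covers the primal–dual algorithm with any choice among the maximizers of $I$.

Several arcs may become tight in the same iteration. We control this by a perturbation. Number the arcs $e=1,\dots,m$, put $Q=2\cdot m!$, and give arc $e$ a nonnegative integral *nominal cost* plus $\eta_e=Q^{-e}$. In our examples $\sum\eta_e<1/4$. Moreover,

$$\sum_e\mu_e\eta_e\ne0\quad\text{for all integers }|\mu_e|\le m!,\text{ not all zero}, \tag{2}$$

because the first nonzero term outweighs the others. In particular, no simple cycle has cost zero, so the costs are independent as assumed in [7].

**Lemma 2.** *Fix $h$ nodes. With each pair $i<j$ of them associate a number $\gamma_{ij}$ of the form $\eta_e$ or $\eta_e-\eta_f$, using no arc twice. Consider $\nu$ consecutive moves, each raising one set by some amount. The number of pairs for which $U_i-U_j=\gamma_{ij}$ at the end of at least one of these moves is less than $\nu+h$.*

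**Proof.** Assume $\nu\ge1$. Take as variables the $h$ potentials after the first move and the lengths of the other $\nu-1$ moves. For each pair counted, $\gamma_{ij}$ is the value of a linear form in these variables with coefficients $0,\pm1$. If there are at least $\nu+h$ such forms, they are linearly dependent. Cramer's rule, applied to a minimal dependent subfamily, gives a nontrivial integral relation with coefficients at most $m!$ in absolute value. The same relation holds among the $\gamma_{ij}$, contrary to (2). ∎

## 3. Two upper bounds

These bounds give the scale against which the lower bounds should be read. In this section (P) is feasible, and the initial potentials $U^0$ have a finite objective value. The first proof uses the lattice argument familiar from L-convexity (cf. [6, 9]). For walks with maximal steps in uncapacitated networks, see [3].

**Theorem 1.** *If the costs are known, an optimal solution can be reached in at most $m+n-1$ iterations, all with good sets and possibly with shortened steps.*

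**Proof.** The function $g$ is a sum of concave functions of differences of potentials. It is therefore supermodular, and unchanged when a constant is added to all potentials. Hence there is a least optimal solution $U^*\ge U^0$.

Follow the path $U=\max(U^0,U^*-\lambda)$ as $\lambda$ decreases from $\max_i(U_i^*-U_i^0)$ to $0$. For $\lambda>0$, the set being raised is $M=\{i:U_i^*-\lambda\ge U_i^0\}$. Let $S$ be a proper subset of $M$, and let $\delta>0$ be small. Supermodularity, applied to $U+\delta\chi_S$ and $U^*-\lambda+\delta$, gives

$$g(U+\delta\chi_S)+g(U^*)\le g(U+\delta\chi_M)+g(U^*-\delta\chi_{M\setminus S}).$$

The last term is smaller than $g(U^*)$, by the choice of $U^*$. Thus $I(S)<I(M)$, and $M$ is good.

The sets increase along the path, so there are at most $n-1$ of them. For the same reason each reduced cost is monotone, and passes from nonzero to zero at most once. We end an iteration only when this happens, when $M$ changes, or when the path ends. ∎

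**Theorem 2.** *There is a deterministic online algorithm that uses good sets, possibly with shortened steps, and needs at most $(m+1)(m+n-1)$ iterations.*

**Proof.** Give each unrevealed arc the provisional cost $+\omega$ or $-\omega$, according to the sign of its reduced cost. Here $\omega$ is a symbol larger than every real number. The proof of Theorem 1 is valid over any ordered field, so it yields a plan for the provisional problem, starting from the present potentials. Follow the plan, and make a new one whenever an arc is revealed.

Until an arc is revealed, the provisional and true modified bounds agree. The sets raised are therefore good for the true problem. Since (P) is feasible, the true $T(M)$ is finite, so a planned step of infinite length is always interrupted by a revelation. If a plan is completed without a revelation, no improving set remains. There are at most $m+1$ plans. ∎

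## 4. A lower bound for ascending algorithms

The example consists of a sequence of rounds. In each round an equal amount of flow is offered to all remaining *candidate* nodes. All but one of them can dispose of it at a known potential. The exceptional candidate passes its share on, and this share supplies the next round.

Until the exception is found, the algorithm cannot exclude that there is none. An ascending algorithm must therefore leave each candidate it has tested at the known potential. These potentials are in opposite orders in successive rounds.

### 4.1. The network

Let $p\ge10$, $2\le R\le p$ and $h=4p$. The nodes are the candidates $1,\dots,h$, the nodes $s_r,t_r$ for $1\le r\le R+1$, and $t$. The source is $s=s_1$. Put

$$W_{R+1}=h^3,\qquad W_r=(h-r)W_{r+1},\qquad F=hW_1,$$

$$H_r(j)=\begin{cases}rh+j,& r\text{ odd},\\ rh+h+1-j,& r\text{ even}.\end{cases}$$

Let $C=(R+3)h$, which exceeds every $H_r(j)$, and let $D=mC$. The return arc has nominal cost $0$. The other arcs are listed below, with $i,j$ ranging over the candidates.

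| Arc | Capacity | Nominal cost |
|---|---|---|
| feed $(s_r,j)$ | $W_r$ | $0$ |
| drain $(j,t_r)$ | $W_r+h$ | $H_r(j)$ |
| relay $(j,s_{r+1})$, $r\le R$ | $\infty$ | $D$ |
| $(t_r,t)$ | $\infty$ | $0$ |
| link $(i,j)$, $i<j$ | $1$ | $0$ |

An arc of nominal cost $D$ is *closed*, and any other arc is *open*.

Let $\sigma=(j_1,\dots,j_l)$ be a sequence of distinct candidates, with $0\le l\le R$. The problem $P(\sigma)$ is obtained by making two changes for each $r\le l$:

- the drains $(j_r,t_r),\dots,(j_r,t_{R+1})$ are closed;
- the nominal cost of the relay $(j_r,s_{r+1})$ is lowered to $C$.

**Lemma 3.** *The problem $P(\sigma)$ is feasible. Every optimal $U\ge0$ with $U_t=0$ satisfies:*

(a) *$U_j\le H_{l+1}(j)+1/4$ for each candidate $j$ not in $\sigma$;*

(b) *$U_{j_l}>C$, if $l\ge1$.*

**Proof.** Define a flow $y$ as follows. For $r\le l+1$ and $j\notin\{j_1,\dots,j_{r-1}\}$, send $W_r$ units along $(s_r,j)$. If $r\le l$ and $j=j_r$, they continue to $s_{r+1}$. Otherwise they continue through $t_r$ to $t$. By the definition of the $W_r$, this flow is feasible. It uses only open arcs.

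Let $x$ be an optimal flow, and decompose $x-y$ into sign-compatible cycles. If $x$ used a closed arc, one of these cycles would traverse a closed arc forwards and none backwards. Its cost would be at least $D-(m-1)C-1/4>0$, and removing it would improve $x$. So $x$ uses only open arcs.

(a) No flow of $x$ enters $s_r$ for $r>l+1$. Hence $j$ receives at most $W_1+\dots+W_{l+1}+h-1$ units, and some drain $(j,t_r)$ with $r\le l+1$ is unsaturated. By complementary slackness, this drain and $(t_r,t)$ have nonnegative reduced costs. Thus $U_j\le H_r(j)+1/4\le H_{l+1}(j)+1/4$.

(b) Let $X=\{s_1,\dots,s_l,j_1,\dots,j_l\}$ and $e=(j_l,s_{l+1})$. The flow $y$ sends exactly $F$ units out of $X$, of which $W_l\ge h^3$ use $e$. On the other open arcs leaving $X$, the only capacity unused by $y$ is one unit on each of at most $h^2/4$ links, and $h$ units on each of $\binom l2$ drains. This totals less than $h^3$. These arcs therefore cannot carry $F$ units, and $x_e>0$. Hence $V_e\le0$, which gives $U_{j_l}\ge c_e>C$. ∎

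### 4.2. The number of iterations

**Theorem 3.** *The network above has $4p+2R+3$ nodes and $I_0\le(4p)^{R+4}$. For every ascending online algorithm, possibly randomized, there is a sequence $\sigma$ for which the expected number of iterations on $P(\sigma)$ is at least*

$$(R-1)\,p\,(p-9)/32 .$$

**Proof.** Fix a deterministic algorithm, and choose $\sigma=(j_1,\dots,j_R)$ uniformly at random. For $r\le R$, let $L_r$ be the set of candidates other than $j_1,\dots,j_{r-1}$. The *$r$th reference run* is the run on $P(j_1,\dots,j_{r-1})$. Potentials only increase, $U_t$ remains zero, and the run ends at an optimum. By Lemma 3(a), throughout this run,

$$U_j\le H_r(j)+1/4\qquad(j\in L_r). \tag{3}$$

Say that $j\in L_r$ has been *tested* in round $r$ once $U_j\ge H_r(j)$.

*Every $j\in L_r$ is tested in the reference run.* Indeed, appending $j$ to the sequence changes only arcs that leave $j$ and cost more than $H_r(j)$ in both problems. If $j$ were never tested, none of them would become tight. By (C), the run on $P(j_1,\dots,j_{r-1},j)$ would then end with $U_j<H_r(j)$, contrary to Lemma 3(b).

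Let $\theta_r$ be the time at which $j_r$ is tested in the reference run.

*The run on $P(\sigma)$ agrees with the reference run up to $\theta_r$.* An arc on which the two problems differ leaves some $j_v$ with $v\ge r$, and costs more than $H_v(j_v)$ in both. Up to time $\theta_r$, the reference run has $U_{j_v}\le H_v(j_v)$. For $v=r$ this is the definition of $\theta_r$, and for $v>r$ it follows from (3). So (C) applies. Inequality (3) also shows that $\theta_r<\theta_{r+1}$ for $r<R$.

Let $E_r$ be the event that at most $p$ members of $L_r$ are untested at time $\theta_r$. Given $j_1,\dots,j_{r-1}$, the order of the tests in the reference run is fixed, with ties ordered arbitrarily, and $j_r$ is uniform on $L_r$. The event occurs if $j_r$ is among the last $p+1$ candidates in this order. Its conditional probability is therefore at least $1/4$. Since $E_r$ is determined by $j_1,\dots,j_r$,

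$$\Pr(E_r\cap E_{r+1})\ge1/16\qquad(r<R).$$

Suppose that both events occur. At least $h-r-2p\ge p$ candidates have been tested both in round $r$ by time $\theta_r$ and in round $r+1$ by time $\theta_{r+1}$. By (3), each of them satisfies

$$H_v(j)\le U_j(\theta_v)\le H_v(j)+1/4\qquad(v=r,\ r+1).$$

For any two of them, $U_i-U_j$ has absolute value at least $3/4$ at both times, with opposite signs. Their link costs less than $1/4$. It is therefore tight at the end of an iteration that ends in $(\theta_r,\theta_{r+1})$.

By Lemma 2, at least $\binom p2-h=p(p-9)/2$ iterations end in this interval. The $R-1$ intervals are disjoint, and taking expectations completes the proof. ∎

**Corollary 1.** *Every online policy for choosing good improving sets needs $\Omega(n^3)$ expected iterations on some $n$-node problems without parallel arcs, with independent costs and data of polynomial length.*

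**Proof.** Take $R=p$ and apply Lemma 1. ∎

Smaller values of $R$ give a bound in terms of Hassin's parameter. Since $R-1\ge(R+4)/6$, Theorem 3 gives $\Omega(n^2\log I_0/\log n)$ iterations on networks whose initial slope $I_0$ ranges from $n^{O(1)}$ to $2^{\Theta(n\log n)}$.

### 4.3. Changes of the set

One might prefer not to count an iteration that repeats the preceding set. Call a maximal sequence of consecutive iterations with the same set a *phase*. For good sets, the exponent $3/2$ in terms of $m$ survives this way of counting.

**Theorem 4.** *There are arbitrarily large networks with $m=O(n)$ on which every online algorithm that uses only good sets needs, for some costs, $\Omega(n^{3/2})$ expected phases.*

**Proof.** Take $R=p$. Replace each link $(i,j)$ by a new node $z$ and arcs $(i,z)$, $(j,z)$ of infinite capacity and nominal cost $0$. There are now $\Theta(p^2)$ nodes and arcs. No feasible flow uses the new arcs, so Lemma 3 remains valid. The algorithm is ascending by Lemma 1.

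No tight arc of infinite capacity leaves an improving set. Hence $V_{iz},V_{jz}\ge0$ at all times. If a good set $M$ contains $z$, then a tight arc leads from $M$ to $z$, since otherwise $I(M\setminus\{z\})=I(M)$. By induction,

$$U_z=\max(0,\ U_i-c_{iz},\ U_j-c_{jz}). \tag{4}$$

Consider a pair whose order is reversed in the proof of Theorem 3, say with $U_i-U_j\ge3/4$ at time $\theta_r$. Let $\theta<\theta_{r+1}$ be the first later time at which $U_i-U_j=c_{iz}-c_{jz}$. By (4), the arc $(j,z)$ is tight at time $\theta$ but not just before. The set being raised therefore contains $j$ and not $z$. At time $\theta$ this set ceases to be improving, so a phase ends.

Apply Lemma 2 to the phases, with $\gamma_{ij}=c_{iz}-c_{jz}$. As before, the expected number of phases is at least $(p-1)p(p-9)/32$. ∎

## 5. A lower bound for arbitrary improving sets

An algorithm that may raise the sink can correct an overshoot, so (3) is no longer available. The next example restricts the potentials through the objective value instead. Nodes are grouped in clusters, and in each round the clusters are paired at random. Progress requires separating one unknown pair. The other pairs then merge.

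**Theorem 5.** *There are arbitrarily large $n$-node networks without parallel arcs, with $\log I_0=O(\log^2n)$, with the following property. Every online algorithm that raises only improving sets, possibly randomized, needs $\Omega(n^2\log n)$ expected iterations for some independent costs.*

**Proof.** *Step 1: the network.* Let $L\ge2$, $q_r=2^{L+1-r}-1$ and $h=2q_1$. For $r=L-1,\dots,1$ define

$$F_L=h^2,\qquad W_r=40hF_{r+1},\qquad F_r=(q_r-1)W_r+F_{r+1}.$$

Put $F=F_1$ and $\delta_r=(10F)^r$.

The nodes are $s,t$, the nodes $s_r,t_r$ for $1\le r<L$, and nodes $j$ and $j^*$ for $1\le j\le h$. Thus $n=\Theta(2^L)$ and $\log F=O(L^2)$. The following arcs have nominal cost $0$:

- the return arc;
- the arcs $(s,s_r)$, $(t_r,t)$, $(j,j^*)$ and $(j^*,j)$, all of infinite capacity;
- the links $(i^*,j^*)$ for $i<j$, of capacity $1$.

The following arcs have nominal cost $\delta_L$ unless it is changed below:

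- the arcs $(s_r,j)$ and $(j,t_r)$, of capacity $W_r$;
- the arc $(s,t)$ and the arcs $(i,j)$ for distinct $i,j\le h$, all of infinite capacity.

The costs are chosen in rounds $r=1,\dots,L-1$. Round $r$ starts with $2q_r$ disjoint *clusters* in $\{1,\dots,h\}$, each of size $2^{r-1}$. In the first round they are singletons. Partition the clusters uniformly at random into $q_r$ ordered pairs, and choose one pair uniformly to be *special*.

For each pair $(X,Y)$, let $u=\min X$ and $w=\min Y$. Give $(s_r,u)$ and $(w,t_r)$ nominal cost $\delta_r$. If the pair is not special, give $(u,w)$ nominal cost $\delta_r$ too, call this arc a *bridge*, and make $X\cup Y$ a cluster of the next round. The special pair takes no further part. This leaves $q_r-1=2q_{r+1}$ clusters.

*Step 2: the reference run.* Fix a deterministic algorithm, the choices made before round $r$, and the pairing in round $r$. In the *reference problem*, all $q_r$ pairs receive bridges, and there are no later rounds.

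Send $W_v$ units along the path $s,s_v,u,w,t_v,t$ through each bridge of each round $v<r$. The remaining $F_r\le q_rW_r$ units can be sent through the bridges of round $r$. This feasible flow costs at most

$$4F\delta_{r-1}+4F_r\delta_r\le5F_r\delta_r<\delta_{r+1}. \tag{5}$$

The bounds are integral, so every improving set has $I(M)\ge1$. The gain is therefore at least the elapsed time. By (1) and (5), the reference run ends before time $\delta_{r+1}$.

Each bridge of an earlier round carries at least $W_{r-1}=40hF_r$ units of this flow. By (1), its reduced cost stays in $[0,\delta_r/(8h)]$ throughout the run. Its cost lies in the same interval, so the potentials of its ends differ by at most $\delta_r/(8h)$.

Each cluster is connected by fewer than $h$ such bridges. Potentials within a cluster thus differ by at most $\delta_r/8$. Also $|U_j-U_{j^*}|<1/4$ at all times.

Say that a pair $(X,Y)$ is *tested* when $U_u-U_w$ first reaches $\delta_r$. This cannot happen before time $\delta_r$. At the moment of the test,

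$$U_{i^*}-U_{j^*}\ge\tfrac34\delta_r-\tfrac12\ge1\qquad(i\in X,\ j\in Y). \tag{6}$$

*Step 3: comparison with the actual run.* Choose any pair to be special, and complete the later rounds arbitrarily. The resulting problem differs from the reference problem on the arc $(u,w)$ of that pair, and on arcs that cost more than $\delta_{r+1}$ in both problems. By (C), the two runs agree up to the test of the special pair.

This test must occur. Otherwise the runs would be identical, and the actual run would end with gain less than $\delta_{r+1}$. We show that the optimal gain is at least $\delta_{r+1}$.

Let $Z$ consist of $s$, all $s_v$, and all $j$ and $j^*$ such that $j$ is in the first cluster of a special pair of some round $v\le r$. Consider the arcs leaving $Z$ that cost less than $\delta_{r+1}$. A special pair contributes none. A nonspecial pair of round $v\le r$ lies wholly inside or wholly outside $Z$, so it contributes exactly one arc, of capacity $W_v$. The only other such arcs are links. Their total capacity is thus at most

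$$\sum_{v\le r}(q_v-1)W_v+\binom h2=F-F_{r+1}+\binom h2\le F-1 .$$

Every feasible flow therefore costs at least $\delta_{r+1}$, as required.

The special pair was arbitrary. So every pair is tested in the reference run, at a time in $[\delta_r,\delta_{r+1})$.

*Step 4: counting links.* Up to time $\delta_r$, no arc of nominal cost at least $\delta_r$ is tight. By (C), the potentials at that time do not depend on the pairing in round $r$. They define a tournament: for $i<j$, write $i\succ j$ if $V_{i^*j^*}<0$ at time $\delta_r$, and $j\succ i$ otherwise.

Put $q=q_r$ and $\beta=2^{r-1}$. For a pair $(X,Y)$, consider the $\beta^3(2q-2)$ triples with $i\in X$, $j\in Y$, and $z$ in another cluster of the round. Let $\alpha(X,Y)$ be the fraction of these triples for which $j\succ z\succ i$. Every tournament on three nodes has a directed path through all three. By symmetry of the random pairing, the sum of $\alpha$ over the $q$ pairs has expectation at least $q/6$.

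Take a triple with $j\succ z\succ i$. When $(X,Y)$ is tested, (6) gives $U_{i^*}-U_{z^*}\ge1/2$ or $U_{z^*}-U_{j^*}\ge1/2$. One of the two corresponding links has then reversed its orientation. It was tight at the end of an iteration between time $\delta_r$ and the test.

A link belongs to at most $\beta$ triples of a given pair, and is counted for at most two pairs. Testing a family of pairs therefore reverses at least $\beta^2(q-1)\sum\alpha$ distinct links, where the sum is over the family.

Number the pairs in the order of their tests in the reference run, and let $\alpha_1,\dots,\alpha_q\in[0,1]$ be their values. If pair $l$ is special, the actual run contains the tests of pairs $1,\dots,l$. Averaging over $l$ gives

$$\frac1q\sum_{l=1}^q\sum_{v\le l}\alpha_v\ \ge\ \frac1q\sum_{l=1}^q\sum_{v\le l}\alpha_v\alpha_l\ \ge\ \frac1{2q}\Big(\sum_{l=1}^q\alpha_l\Big)^2 .$$

By Jensen's inequality, the expectation of the last expression is at least $q/72$. Since $\beta(q-1)=2^L-2^r\ge2^{L-1}$, the expected number of reversed links is at least $4^{L-1}/72$.

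By Lemma 2, the expected number of iterations ending in $[\delta_r,\delta_{r+1})$ is at least $4^{L-1}/72-h$. Summing over the $L-1$ rounds gives $\Omega(n^2\log n)$. ∎

## 6. Some comments

The bounds count iterations or phases, so they hold however quickly the sets are found. They also hold for an algorithm designed for these particular networks and cost distributions. In Theorem 3, such an algorithm lacks only the sequence $\sigma$.

The online restriction is essential, by Theorem 1. It excludes methods that inspect the costs of unrevealed arcs when choosing a set, such as cost scaling and the rule of greatest total improvement. Line searches that pass several breakpoints are covered by Theorem 4 only as long as the set remains good.

The optimal order of growth is not determined here. For good sets on connected networks it lies between $m^{3/2}$ and $m^2$. For arbitrary improving sets it lies between $m\log n$ and $m^2$. In particular, we do not know whether the freedom to raise the sink allows an online algorithm to solve every problem without parallel arcs in $o(n^3)$ iterations.
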